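# The Exact Dimension-Free Approximation Factor for Model-Free Finite-Horizon Regulation under Structured Incremental Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close to the optimum an unknown nonlinear plant can be regulated with an amount of data that does not grow with its dimension. The plant is a discrete-time system with a finite-horizon quadratic cost and a disturbance that repeats between experiments. Its unknown part consists of any number of blocks, each obeying a known global incremental bound. The dimension is the number $N$ of channels that share a nominal linear model and are coupled by the unknown part.

A semidefinite program independent of $N$ yields a threshold $\rho^*$. For every $\rho>\rho^*$, a linear update based on time delay estimation along two trajectories converges geometrically to an input whose cost is at most $\rho$ times the global optimum. It identifies no model, and its rate is independent of $N$. For every $\rho<\rho^*$, any randomized learner needs exponentially many samples in $N$ on some plant. The update uses state resets in general. Ordinary episodes suffice when the uncertainty is matched and the input-gain error is less than one. Finally, an example has $\rho^*\le101$, while every rule that accepts an input on the evidence of one trajectory loses a factor exponential in the horizon.

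## 1 Introduction

Adaptive dynamic programming learns optimal controllers from data, but its analysis usually requires a model or an identifier [1]. Time delay estimation (TDE) requires neither. It measures the mismatch between the plant and a crude linear model, and reuses that measurement in the next decision [2, 3]. Li, Wang, Liu, Liu and Buss [4] combined the two approaches by adding a bound on the TDE error to the cost. They pointed out that the optimality of TDE based control was unresolved. Their analysis concerns ultimate boundedness and does not compare the achieved cost with the optimum of the true plant. Two questions therefore remain. How much optimality can be guaranteed without identification? Could a more elaborate learner guarantee more?

Several lines of work bear on these questions. Locally identified linear models lead to incremental control laws [5] and to approximately stationary policies [6], but stationarity does not bound the cost of a nonconvex problem. Iterative learning control reuses measured errors with a fixed model [7, 8], and its suboptimality has been bounded for linear plants [9, 10]. For nonlinear static plants, feedback optimization with a fixed Jacobian converges near a Karush–Kuhn–Tucker point under a monotonicity condition [11]. Competitive control gives multiplicative guarantees when the model is known [12]. Robust regret control admits model uncertainty, but its baseline is the nominal plant, and a baseline that knows the true plant is left open in [13]. None of these results determines the best factor that a learner can guarantee against the global optimum of an unknown nonlinear plant.

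This paper determines that factor for discrete-time plants with a finite-horizon quadratic cost, a repeating disturbance and known blockwise incremental bounds. The contributions are as follows.

1. The best factor attainable with a dimension-free number of samples is a number $\rho^*$ given by a semidefinite program. A linear update along two trajectories attains every larger factor if the state can be reset (Theorem 1). Every smaller factor requires exponentially many samples in the number of channels, even if Jacobians are measured (Theorem 3).
2. No resets are needed for matched uncertainty with input-gain error less than one, which is the classical setting of TDE (Theorem 2).
3. The second trajectory is essential in general. Rules that judge an input by its own trajectory alone can be worse than $\rho^*$ by a factor exponential in the horizon (Theorem 4).

Some of the tools are known. Penalizing the TDE error bound is the device of [4]. The coupling of primal and dual scalings in the semidefinite program is that of gain-scheduled synthesis [14, 15]. Treating an iteration as a feedback loop under quadratic constraints follows [16], and hiding information in a random subspace goes back to [17]. The new point is that these coupled scalings describe exactly what can be learned.

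Section 2 states the problem and the semidefinite program. Section 3 gives the learning law, and Section 4 proves the matching lower bound. Section 5 contains analytical examples, and Section 6 concludes.

*Notations.* For matrices and finite sequences of matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The spectral norm is $\|\cdot\|_2$, the pseudoinverse of $E$ is $E^+$, and $s_+=\max(s,0)$. For a signal with blocks $v_i$ and positive weights $\mu_i$, write $\langle v,v'\rangle_\mu=\sum_i\mu_i\langle v_i,v_i'\rangle$ and $\|v\|_\mu^2=\langle v,v\rangle_\mu$. The letter $K$ denotes constants that may depend on the known matrices, the block structure, the horizon and the target factor. They never depend on $N$, the unknown functions or the initial state.

## 2 Problem formulation

Consider, for $k=0,\dots,T-1$ and a given $x(0)=x_0$, the plant

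$$x(k+1)=A_kx(k)+B_ku(k)+E_kw(k),\tag{1}$$

$$w(k)=H_k(x(k),u(k)).\tag{2}$$

Here $x(k)\in\mathbb R^{n\times N}$, $u(k)\in\mathbb R^{m\times N}$ and $w(k)\in\mathbb R^{p\times N}$. The matrices $A_k,B_k,E_k$ are known, and $E_k$ has full column rank. The unknown maps $H_k$ contain the model error and the disturbance, and they are the same in every experiment.

The $N$ columns are channels with a common nominal model, which $H_k$ may couple. An ordinary state-space model has $N=1$. The choice $n=m=p=1$ gives an $N$-dimensional plant with scalar nominal gains.

For known $Q_k\succeq0$ and $R_k\succ0$, the cost is

$$J=\|\zeta\|^2,\qquad \zeta=\Big((Q_k^{1/2}x(k))_{k=0}^{T},\ (R_k^{1/2}u(k))_{k=0}^{T-1}\Big).$$

Let $J^*$ be its infimum over all inputs of the true plant, and put $\bar d=\|x_0\|+\max_k\|H_k(0,0)\|$.

A *sample* is one observed transition from a triple $(k,x,u)$ chosen by the learner, so it may require a state reset. An *episode* is a run from $x_0$ and counts as $T$ samples.

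**Problem 1.** Call $\rho\ge1$ attainable if, for each $\epsilon>0$, some learner with a sample budget independent of $N$ returns a controller satisfying

$$\sqrt J\le\sqrt{\rho J^*}+\epsilon\bar d$$

with probability at least $1/2$, for every $N$, every $x_0$ and every plant obeying Assumption 1 below. Find the infimum of the attainable factors.

### 2.1 Incremental dynamics

Each sample reveals the unknown term through the TDE measurement

$$w(k)=E_k^+\big(x(k+1)-A_kx(k)-B_ku(k)\big).\tag{3}$$

Reusing this value at another point causes a TDE error. To bound it, let $z(k)=C_kx(k)+D_ku(k)$ with known $C_k,D_k$. Partition the rows of $w(k)$ and $z(k)$ into blocks $w_i$ and $z_i$, $i\in I_k$. Let $I$ be the disjoint union of the sets $I_k$.

**Assumption 1.** For every $k$ and any two points $(x,u)$ and $(x',u')$, the corresponding values of (2) satisfy

$$\|w_i-w_i'\|\le\|z_i-z_i'\|,\qquad i\in I_k.$$

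**Remark 1.** Sample the continuous-time plant of [4] with a zero-order hold of period $L$, and take its constant matrix $\bar g$ square and invertible. This gives (1)–(2) with $A_k=I_{n\times n}$ and $B_k=E_k=L\bar g$. Assumption 1 is then a global, blockwise counterpart of the TDE error bound in [4, Lemma 1].

**Remark 2.** If every $Q_k\succ0$, then (3) and $\|H_k(0,0)\|\le\|w(k)\|+\|z(k)\|$ give $\bar d\le K\sqrt{J^*}$. In that case the guarantee in Problem 1 is purely multiplicative.

A *nominal trajectory* $y=(x,u,w)$ is a solution of (1) with arbitrary $u$ and $w$. Those starting at $x_0$ form an affine space $\mathcal Y(x_0)$, and $\mathcal Y=\mathcal Y(0)$ is linear. The signals $z$ and $\zeta$ carry the same accents as their trajectory. Write $H(y)$ for the sequence $H_k(x(k),u(k))$. The trajectory is *true* if $w=H(y)$.

If $y\in\mathcal Y(x_0)$ and $y'$ is a true trajectory from $x_0$, then Assumption 1 and induction on $k$ give

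$$\|y-y'\|\le K\big(\|u-u'\|+\|w-H(y)\|\big).\tag{4}$$

### 2.2 Problem transformation to a semidefinite program

Take $N=1$. The adjoint space $\mathcal Y^\dagger$ consists of all $y^\dagger=(\zeta^\dagger,z^\dagger,w^\dagger)$ such that

$$\langle\zeta^\dagger,\zeta\rangle+\langle z^\dagger,z\rangle=\langle w^\dagger,w\rangle\qquad\text{for all }y\in\mathcal Y.\tag{5}$$

**Problem 2.** Find the infimum $\gamma_*$ of $\gamma$ over all $(\gamma,\mu,\nu)$ satisfying

$$G(y):=\gamma\|\zeta\|^2+\|w\|_\mu^2-\|z\|_\mu^2\ge0\quad\text{on }\mathcal Y,\tag{6}$$

$$G^\dagger(y^\dagger):=\gamma\|\zeta^\dagger\|^2+\|z^\dagger\|_\nu^2-\|w^\dagger\|_\nu^2\ge0\quad\text{on }\mathcal Y^\dagger,\tag{7}$$

$$\begin{bmatrix}\mu_i&1\\1&\nu_i\end{bmatrix}\succeq0,\qquad i\in I.\tag{8}$$

This semidefinite program involves only known data. The answer to Problem 1 will be

$$\rho^*=1+\gamma_*^2.$$

The linear relations and quadratic inequalities of this subsection extend to any number of columns by applying them to each column and summing.

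The first lemma interprets (7) through a cost augmented by the TDE error bound.

**Lemma 1.** Let $\gamma>0$, $\nu_i>0$ and $\lambda_i=1/\nu_i$. For each $w$, let $\Gamma w\in\mathcal Y$ minimize

$$V(y)=\gamma^{-1}\|\zeta\|^2+\|z\|_\lambda^2$$

among the trajectories with that $w$. Then (7) holds if and only if

$$V(\Gamma w)\le\|w\|_\lambda^2\qquad\text{for all }w.\tag{9}$$

If $G^\dagger$ is positive definite, then (9) is strict for $w\ne0$.

*Proof.* Since $R_k\succ0$, the minimizer is unique and linear in $w$. Put $y=\Gamma w$, $\zeta^\dagger=\zeta/\gamma$ and $z_i^\dagger=\lambda_iz_i$. By optimality, $\langle\zeta^\dagger,\zeta'\rangle+\langle z^\dagger,z'\rangle$ vanishes for all $y'\in\mathcal Y$ with $w'=0$. Hence (5) holds for some $w^\dagger$, and

$$V(y)=\langle w^\dagger,w\rangle\le\|w^\dagger\|_\nu\|w\|_\lambda,\qquad G^\dagger(y^\dagger)=V(y)-\|w^\dagger\|_\nu^2.$$

Thus (7) implies (9). If $G^\dagger$ is positive definite and $V(y)>0$, then $\|w^\dagger\|_\nu^2<V(y)$, which gives strictness. If $V(y)=0$, strictness for $w\neq0$ is immediate.

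Conversely, assume (9). Given $y^\dagger\in\mathcal Y^\dagger$, take $w_i=\nu_iw_i^\dagger$ and $y=\Gamma w$. Then $\|w\|_\lambda=\|w^\dagger\|_\nu$, and (5) gives

$$\|w^\dagger\|_\nu^2\le\big(\gamma\|\zeta^\dagger\|^2+\|z^\dagger\|_\nu^2\big)^{1/2}\|w^\dagger\|_\nu.$$

This is (7). ∎

The second lemma supplies the data for the lower bound.

**Lemma 2.** Problem 2 has a strictly feasible point for every $\gamma>\gamma_*$, and $0\le\gamma_*<\infty$. If $\gamma_*>0$, there are an integer $r$ and $r$-column elements $y^\circ,\bar y\in\mathcal Y$ and $y^\dagger\in\mathcal Y^\dagger$ such that

$$\kappa_i:=\|z_i^\circ\|^2-\|w_i^\circ\|^2\ge0,\qquad \sigma_i:=\|w_i^\dagger\|^2-\|z_i^\dagger\|^2\ge0,\tag{10}$$

$$\|\zeta^\circ\|=\|\zeta^\dagger\|=1,\qquad \bar\zeta=\zeta^\dagger,\qquad \sum_{i\in I}\sqrt{\kappa_i\sigma_i}=\gamma_*.\tag{11}$$

*Proof.* For $u=0$, write $z=Zw$. The map $Z$ is strictly lower triangular in time. With $\mu_i=\varepsilon^{2k}$ for $i\in I_k$ and small $\varepsilon>0$, it is a strict contraction in $\|\cdot\|_\mu$. Put $\nu_i=2/\mu_i$, so that (8) is strict and $Z^\top$ is a strict contraction in $\|\cdot\|_\nu$.

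If $\zeta=0$, then $u=0$. If $\zeta^\dagger=0$, then $w^\dagger=Z^\top z^\dagger$ by (5). Hence $G$ and $G^\dagger$ are positive definite on the kernels of $\|\zeta\|^2$ and $\|\zeta^\dagger\|^2$, respectively. By compactness of the unit spheres, both are positive definite for large $\gamma$. Taking convex combinations with nearly optimal points, and then increasing $\gamma$, gives strict feasibility for every $\gamma>\gamma_*$. Choosing $w=0$ and $u\ne0$ in (6) shows that $\gamma_*\ge0$.

A strictly feasible semidefinite program with finite value has an attained dual optimum of the same value [18]. Factor the dual matrices of (6) and (7) into columns, padded to a common number $r$, and call the results $y^\circ$ and $y^\dagger$. Write the dual matrices of (8) as

$$\begin{bmatrix}\kappa_i&-s_i\\-s_i&\sigma_i\end{bmatrix}\succeq0.$$

The Lagrangian is

$$\gamma-G(y^\circ)-G^\dagger(y^\dagger)-\sum_i(\mu_i\kappa_i+\nu_i\sigma_i-2s_i).$$

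Its coefficients of $\mu_i$, $\nu_i$ and $\gamma$ vanish. This gives (10) and $\|\zeta^\circ\|^2+\|\zeta^\dagger\|^2=1$. Its value is $\gamma_*=2\sum_is_i\le2\sum_i\sqrt{\kappa_i\sigma_i}$.

Project each column of $\zeta^\dagger$ orthogonally onto $\{\zeta:y\in\mathcal Y\}$. This preserves (5) and (10), does not increase $\|\zeta^\dagger\|$, and provides $\bar y$. Every feasible point satisfies

$$\sum_i\mu_i\kappa_i\le\gamma\|\zeta^\circ\|^2,\qquad\sum_i\nu_i\sigma_i\le\gamma\|\zeta^\dagger\|^2.\tag{12}$$

Since $\gamma_*>0$, neither norm vanishes. Their product is at most $1/2$, so after normalizing both to one we have $\sum_i\sqrt{\kappa_i\sigma_i}\ge\gamma_*$. The reverse inequality follows from (12) and $\mu_i\nu_i\ge1$. ∎

## 3 Approximate optimal solution

### 3.1 Twin update law

Fix $\rho>\rho^*$ and a strictly feasible point of Problem 2 with $\gamma=\sqrt{\rho-1}$. Put $\lambda_i=1/\nu_i$ and $\tau_i=\mu_i-\lambda_i>0$.

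The learner stores two records $w$ and $\tilde w$ of the unknown term, initially zero. From them it computes a *plan* $\hat y\in\mathcal Y(x_0)$ and a *candidate* $y\in\mathcal Y(x_0)$ by solving the linear equations

$$y=\hat y+\Gamma(w-\hat w),\tag{13}$$

$$\gamma\langle\hat\zeta,\zeta'\rangle+\langle\hat w-w,w'\rangle_\lambda-\langle\hat z-z,z'\rangle_\lambda+\langle\hat w-\tilde w,w'\rangle_\tau=0\quad\text{for all }y'\in\mathcal Y.\tag{14}$$

By (13), the third component of $y$ is the record $w$. The learner then takes $2T$ samples and overwrites both records:

$$w\leftarrow H(y),\qquad\tilde w\leftarrow H(\hat y).\tag{15}$$

Let $u_j$ be the input of the candidate computed after $j$ such rounds.

**Remark 3.** The candidate follows the plan cautiously, because $\Gamma$ adds the TDE error bound to the cost, as in [4]. The plan is optimistic, because it minimizes the function (16) below, in which the error bounds are subtracted. The plan need not be a true trajectory, even in the limit.

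**Theorem 1.** Let Assumption 1 hold and $\rho>\rho^*$. Equations (13)–(14) have a unique solution. There is $\theta\in(0,1)$, independent of $N$, $H$ and $x_0$, such that

$$\sqrt{J(u_j)}\le\sqrt{\rho J^*}+K\theta^j\bar d.$$

If every measurement has an error of norm at most $\delta$, the same bound holds with an additional term $K\delta$.

*Proof.* For a solution of (13)–(14), freeze $z$ and $\hat z$, and define on $\mathcal Y(x_0)$

$$\mathcal L(y')=\gamma\|\zeta'\|^2+\|w'-w\|_\lambda^2-\|z'-z\|_\lambda^2+\|w'-\tilde w\|_\tau^2-\|z'-\hat z\|_\tau^2.\tag{16}$$

Since $\lambda+\tau=\mu$, the quadratic part of $\mathcal L$ is $G$. Equation (14) says that $\hat y$ is stationary for $\mathcal L$. Therefore

$$\mathcal L(y')=\mathcal L(\hat y)+G(y'-\hat y).\tag{17}$$

Applying Lemma 1 to $y-\hat y=\Gamma(w-\hat w)$ gives

$$\mathcal L(\hat y)\ge\gamma\|\hat\zeta\|^2+\gamma^{-1}\|\zeta-\hat\zeta\|^2+\|\hat w-\tilde w\|_\tau^2,\tag{18}$$

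with strict inequality unless $w=\hat w$.

*Solvability.* Let $x_0=0$ and put $y'=0$ in (17):

$$\|w\|_\lambda^2+\|\tilde w\|_\tau^2-\|z\|_\lambda^2-\|\hat z\|_\tau^2=\mathcal L(\hat y)+G(\hat y).\tag{19}$$

By (18) and positive definiteness of $G$, the right side is positive unless $\hat y=0$ and $w=\tilde w=0$. When both records vanish, the left side is nonpositive, so $\hat y=0$. After substitution of (13), equation (14) is a square linear system for $(\hat u,\hat w)$. Its homogeneous version has only the zero solution, so it is uniquely solvable for all records and all $x_0$.

*Contraction.* For $x_0=0$ and $N=1$, the left side of (19) is now a positive definite quadratic form in $(w,\tilde w)$. Hence there is $\theta\in(0,1)$ with

$$\|z\|_\lambda^2+\|\hat z\|_\tau^2\le\theta^2\big(\|w\|_\lambda^2+\|\tilde w\|_\tau^2\big).\tag{20}$$

The equations act on each column separately, so (20) holds with the same $\theta$ for every $N$.

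For any $x_0$, the difference of two solutions solves the equations with $x_0=0$. Assumption 1 and (20) thus show that (15) is a contraction with modulus $\theta$ in the norm $(\|w\|_\lambda^2+\|\tilde w\|_\tau^2)^{1/2}$. The first update has norm at most $K\bar d$. The records after $j$ rounds are therefore within $K\theta^j\bar d$ of the unique fixed point. Measurement errors add at most $K\delta$.

*Cost of the fixed point.* At the fixed point, $w=H(y)$ and $\tilde w=H(\hat y)$. In particular, $y$ is true. For every true trajectory $y'$ from $x_0$, Assumption 1 gives $\mathcal L(y')\le\gamma\|\zeta'\|^2$. By (17), (18) and the Cauchy–Schwarz inequality,

$$\gamma\|\zeta'\|^2\ge\gamma\|\hat\zeta\|^2+\gamma^{-1}\|\zeta-\hat\zeta\|^2\ge\frac{\|\zeta\|^2}{\gamma+\gamma^{-1}}.$$

Hence $\|\zeta\|^2\le(1+\gamma^2)J^*=\rho J^*$. The candidate input is an affine function of the records, so (4) gives the bound for $u_j$. ∎

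**Remark 4.** The constants may grow with the horizon. However, suppose that $\|z\|_\mu^2\le\chi\|\zeta\|^2$ on $\mathcal Y$ for some $\chi>0$. The right side of (19) is at least $\max(\|\zeta\|^2,\|\hat\zeta\|^2)/(\gamma+\gamma^{-1})$, so one may take

$$\theta^{-2}=1+\frac1{2\chi(\gamma+\gamma^{-1})}.$$

**Remark 5.** Theorem 1 also accommodates entrywise input saturation when $D_k=0$ and $R_k$ is diagonal. Write $\operatorname{sat}(u)=u/2+(\operatorname{sat}(u)-u/2)$. The second term is one more block, with Lipschitz constant $1/2$. It is known and need not be measured through (3). Clipping an input does not increase its cost, so the guarantee holds against the constrained optimum, with the $\rho^*$ of the enlarged structure. Sharpness is not claimed in this case.

### 3.2 Implementation without state resets

**Assumption 2.** There are matrices $F_k$ with $E_k=B_kF_k$ and $c:=\max_k\|F_k\|_2\|D_k\|_2<1$.

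This says that the uncertainty is matched and the input-gain error is less than one. The classical TDE law can then steer the plant to the points where (15) needs samples.

**Theorem 2.** Let Assumptions 1 and 2 hold, let measurements be exact, and let $\rho>\rho^*$. There is $\theta_2\in(0,1)$, independent of $N$, $H$ and $x_0$, such that $j(j+1+2T)$ episodes from $x_0$ suffice to compute an input with

$$\sqrt J\le\sqrt{\rho J^*}+K\theta_2^j\bar d.$$

*Proof.* We first approximate $H(y)$ for a given $y\in\mathcal Y(x_0)$. For each $k$, the map

$$v\mapsto u(k)+F_k\big(w(k)-H_k(x(k),v)\big)$$

is a contraction with modulus at most $c$. Let $v^\sharp(k)$ be its fixed point. Since $E_k=B_kF_k$, the input $v^\sharp$ makes the true plant reproduce the states of $y$. Moreover, $\|v^\sharp-u\|\le K(\|y\|+\bar d)$.

Start from $v^{(0)}=u$. Run an episode with input $v^{(s)}$, measure $w^{(s)}$ by (3), and set

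$$v^{(s+1)}(k)=u(k)+F_k\big(w(k)-w^{(s)}(k)\big).$$

By Assumption 1 and causality, the errors $e_s(k)=\|v^{(s)}(k)-v^\sharp(k)\|$ satisfy

$$e_{s+1}(k)\le c\,e_s(k)+K\sum_{l<k}e_s(l).$$

The comparison matrix is triangular with spectral radius $c$. For a fixed $\theta_1\in(c,1)$, the input errors are therefore at most $K\theta_1^s(\|y\|+\bar d)$. By (4), so are the state errors.

For each $k$, run one more episode that applies $v^{(s)}$ before time $k$ and $u(k)$ at time $k$. Its $k$th measurement approximates $H_k(x(k),u(k))$. Thus $s+T$ episodes give $H(y)$ with error at most $K\theta_1^s(\|y\|+\bar d)$.

In round $j$ of (15), use this procedure with $s=j$ for both trajectories. The distance $\epsilon_j$ of the records from the fixed point satisfies $\epsilon_0\le K\bar d$ and

$$\epsilon_j\le\theta\epsilon_{j-1}+K\theta_1^j(\epsilon_{j-1}+\bar d).$$

Since $\prod_j(1+K\theta_1^j)<\infty$, we first obtain $\epsilon_j\le K\bar d$. Substituting this bound gives $\epsilon_j\le K\theta_2^j\bar d$ for any $\theta_2\in(\max(\theta,\theta_1),1)$. The cost bound follows as in Theorem 1. The number of episodes is $\sum_{s=1}^j2(s+T)=j(j+1+2T)$. ∎

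## 4 Optimality of the approximation factor

The next result applies to every learner, including those that identify a model or train a critic. The learner may randomize, reset the state, use unlimited computation, and return any causal controller.

**Theorem 3.** Let $1\le\rho<\rho^*$. There are $\epsilon_0,\alpha>0$, independent of $N$, with the following property. For every sufficiently large $N$ and every learner that takes at most $M$ samples, some plant with $x_0=0$ and $\bar d>0$ satisfies Assumption 1 and

$$\Pr\Big[\sqrt J\le\sqrt{\rho J^*}+\epsilon_0\bar d\Big]\le K(M+1)e^{-\alpha N}.$$

This remains true if every sample also reveals all derivatives of $H_k$ that exist at the sampled point.

*Proof.* Here $\gamma_*>0$. Take $r,y^\circ,\bar y,y^\dagger$ from Lemma 2, and let $N\ge2r$. Split each signal into its first $r$ columns and the remaining ones, as in $z_i=[z_i^a\ \ z_i^b]$. Let $\Theta\in\mathbb R^{(N-r)\times r}$ have orthonormal columns, and fix a small $\eta\in(0,1)$.

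*Construction.* Define

$$\psi_i=\frac1{(1+\eta)\|z_i^\circ\|}\left(\frac{\langle z_i^\circ\Theta^\top,z_i^b\rangle}{\|z_i^\circ\|}-\eta\big(1+\|z_i^b\|\big)\right)_+.$$

If $z_i^\circ=0$, then $w_i^\circ=0$ and $\kappa_i=0$ by (10), and we set $\psi_i=0$. In all cases, increments between two points satisfy $\|z_i^\circ\|\,|\Delta\psi_i|\le\|\Delta z_i^b\|$.

The plant $H^\Theta$ is

$$w_i^a=\bar w_i+\frac{w_i^\dagger}{\|w_i^\dagger\|^2}\Big(\langle z_i^\dagger,z_i^a-\bar z_i\rangle+\sqrt{\kappa_i\sigma_i}\,(\gamma_*-\psi_i)\Big),\qquad w_i^b=\psi_i\,w_i^\circ\Theta^\top.\tag{21}$$

If $w_i^\dagger=0$, then $z_i^\dagger=0$ and $\sigma_i=0$, and we set $w_i^a=\bar w_i$. Let $H^0$ be the plant obtained by replacing every $\psi_i$ with zero. It does not depend on $\Theta$.

Since $\|w_i^\dagger\|^2=\|z_i^\dagger\|^2+\sigma_i$, the Cauchy–Schwarz inequality gives

$$\|\Delta w_i^a\|^2\le\|\Delta z_i^a\|^2+\kappa_i|\Delta\psi_i|^2.$$

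Adding $\|\Delta w_i^b\|^2=\|w_i^\circ\|^2|\Delta\psi_i|^2$ and using (10) yields

$$\|\Delta w_i\|^2\le\|\Delta z_i^a\|^2+\|z_i^\circ\|^2|\Delta\psi_i|^2\le\|\Delta z_i\|^2.$$

Thus Assumption 1 holds.

*Every trajectory of $H^0$ is expensive.* Let $y$ be a true trajectory of $H^0$. Apply (5) to $y^a-\bar y$, and use (21) and (11):

$$\langle\zeta^\dagger,\zeta^a-\bar\zeta\rangle=\sum_i\Big(\langle w_i^\dagger,w_i^a-\bar w_i\rangle-\langle z_i^\dagger,z_i^a-\bar z_i\rangle\Big)=\gamma_*\sum_i\sqrt{\kappa_i\sigma_i}=\gamma_*^2.$$

Since $\bar\zeta=\zeta^\dagger$ has unit norm,

$$\sqrt J\ge\langle\zeta^\dagger,\zeta^a\rangle=1+\gamma_*^2=\rho^*.\tag{22}$$

The plants $H^0$ and $H^\Theta$ agree at the origin. Hence they have the same $\bar d$, which is independent of $N$ and $\Theta$. It is positive, since otherwise the zero trajectory would contradict (22).

*The plant $H^\Theta$ has a cheap trajectory.* The nominal trajectory $y'=[\bar y\ \ \gamma_*y^\circ\Theta^\top]$ has cost $1+\gamma_*^2=\rho^*$. Along it, $|\psi_i-\gamma_*|\le K\eta$ whenever $z_i^\circ\ne0$, with $K$ independent of $\eta$. Therefore $\|w'-H^\Theta(y')\|\le K\eta$, and (4) gives

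$$\sqrt{J^*}\le\sqrt{\rho^*}+K\eta.\tag{23}$$

Because $\rho<\rho^*$, we can now fix $\eta$ and $\epsilon_0>0$ such that

$$\rho^*>\sqrt\rho\,\big(\sqrt{\rho^*}+K\eta\big)+\epsilon_0\bar d.\tag{24}$$

*The learner cannot distinguish the plants.* Draw $\Theta$ uniformly, and denote its columns by $\vartheta_l$. For a uniform unit vector $\vartheta\in\mathbb R^d$, a fixed vector $v$ and $0<t<1$, the spherical cap bound [19] states that

$$\Pr\big[\langle\vartheta,v\rangle>t\|v\|\big]\le e^{-dt^2/2}.$$

Fix a block with $z_i^\circ\ne0$ and a value of $z_i^b$. Let $v_l$ be the columns of $(z_i^b)^\top z_i^\circ/\|z_i^\circ\|$. Then

$$\frac{\langle z_i^\circ\Theta^\top,z_i^b\rangle}{\|z_i^\circ\|}=\sum_{l=1}^r\langle\vartheta_l,v_l\rangle,\qquad\sum_{l=1}^r\|v_l\|\le\sqrt r\,\|z_i^b\|.$$

Use the cap bound with $t=\eta/\sqrt r$. Except with probability $re^{-\eta^2(N-r)/(2r)}$, the first sum is at most $\eta\|z_i^b\|$. In that case $\psi_i$ vanishes in a neighbourhood of the point.

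Fix the learner's random seed. Run the learner on $H^0$, and then run its controller on $H^0$ for one episode. This visits at most $M+T$ points, none of which depends on $\Theta$. Except with probability

$$(M+T)\,|I|\,r\,e^{-\eta^2(N-r)/(2r)},$$

the two plants agree near all these points. By induction over the samples, the run on $H^\Theta$ is then identical. Its cost satisfies (22), so (23) and (24) give $\sqrt J>\sqrt{\rho J^*}+\epsilon_0\bar d$. Averaging over the seed and choosing a suitable fixed $\Theta$ completes the proof. ∎

Theorems 1–3 together solve Problem 1.

**Corollary 1.** Under Assumption 1, the infimum of the attainable factors is $\rho^*=1+\gamma_*^2$. If Assumption 2 also holds, the infimum is the same for learners restricted to episodes from $x_0$.

## 5 Analytical examples

### 5.1 A single lumped uncertainty

Consider the plant of Remark 1 with identity cost weights and one block at each time, satisfying

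$$\|\Delta H_k\|^2\le\ell^2\|\Delta x\|^2+c^2\|\Delta u\|^2,\qquad c<1.$$

Take $\lambda_i=\mu_i=1/(\gamma(1-c^2))$. The input $u=-w$ keeps $x=0$ and verifies (9). Since $\|z\|^2\le\max(\ell^2,c^2)\|\zeta\|^2$, condition (6) holds when $\gamma^2\ge\max(\ell^2,c^2)/(1-c^2)$. Therefore

$$\rho^*\le1+\frac{\max(\ell^2,c^2)}{1-c^2}$$

for every horizon, sampling period and invertible $\bar g$. Assumption 2 holds, so no resets are needed.

### 5.2 A completely unknown drift

Let $n=m=p=1$, and consider the $N$-dimensional plant

$$x(k+1)=H_k(x(k))+b_ku(k),\tag{25}$$

where each $H_k$ is only known to be $\ell$-Lipschitz. Let $Q_k=q_k\ge0$ and $R_k=1$. Starting from $\Sigma_0=0$ and $P_T=0$, define

$$\Sigma_{k+1}=\frac{\ell^2(\Sigma_k+b_k^2)}{1+q_{k+1}(\Sigma_k+b_k^2)},\qquad P_k=\frac{q_{k+1}+\ell^2P_{k+1}}{1+b_k^2(q_{k+1}+\ell^2P_{k+1})}.\tag{26}$$

**Proposition 1.** For the class (25),

$$\rho^*=1+\max_{0\le k<T}P_k\Sigma_k.$$

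*Proof.* Index the blocks by time, and let $\gamma>0$. Since $A_k=0$, conditions (6) and (9) decouple over the pairs $(u(k),w(k))$. Put $s_k=\gamma/\mu_k$, $p_k=\gamma\lambda_k$ and $p_T=0$.

The minimum of $\gamma u^2+\mu_kw^2$ subject to $b_ku+w=x$ is $\gamma x^2/(b_k^2+s_k)$. Thus (6) is the first recursion in (26) for $s_0,\dots,s_{T-1}$, with $\ge$ in place of equality. Next, for $a\ge0$,

$$\min_u\big(u^2+a(w+b_ku)^2\big)=\frac{aw^2}{1+b_k^2a}.$$

Taking $a=q_{k+1}+\ell^2p_{k+1}$ shows that (9) is the second recursion for $p_k$, again with $\ge$. Condition (8) says that $s_k,p_k>0$ and $p_ks_k\le\gamma^2$ for $k<T$.

Both recursions are continuous and nondecreasing. Hence $s_k\ge\Sigma_k$ and $p_k\ge P_k$, and these lower bounds can be approached simultaneously. ∎

This formula has the form of the coprime-factor robustness index of Glover and McFarlane [20], which also multiplies a control and a filtering Riccati solution.

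### 5.3 Necessity of the second trajectory

A *single-trajectory rule* is a set $\mathcal S$ of input–state trajectories that contains at least one true trajectory of every plant in the class. The rule accepts any true trajectory in $\mathcal S$. For example, take any learning law, linear or not, that computes the next input from the latest episode alone and has a fixed point on every plant. Its fixed points form such a set.

**Theorem 4.** In (25), let $T=2t$, $\ell=2$ and $x_0=0$. Take $b_k=q_k=1$ for even $k$, and $b_k=4^{-t}$, $q_k=0$ for odd $k$. Then Assumption 2 holds and $\rho^*\le101$. Nevertheless, already for $N=1$, every single-trajectory rule accepts on some plant a trajectory with $J\ge2^{T-2}J^*$ and $J>0$.

*Proof.* Assumption 2 holds because $b_k\ne0$ and $D_k=0$. For even $k$, (26) gives $P_k\le1$ and $\Sigma_k\le4$. For odd $k$, it then gives $P_k\le5$ and $\Sigma_k\le20$. Proposition 1 yields $\rho^*\le101$.

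Consider the plant with constant maps $H_{2j}=0$ and $H_{2j-1}=2^j$. Zero input shows that $J^*\le4^{t+1}$. Let $(x,u)\in\mathcal S$ be one of its trajectories. If $|u(k)|>4^t$ for some odd $k$, then $J>16^t\ge4^{t-1}J^*$, as required.

Otherwise $x(2j)\ge2^j-1\ge2^{j-1}$ for $j=1,\dots,t$, so $J\ge4^{t-1}$. Define a second trajectory by

$$x'(2j)=0,\qquad x'(2j-1)=\pm2^{j-1},$$

with signs chosen so that $|x'(2j-1)-x(2j-1)|\ge2^{j-1}$. Let $u'(0)=x'(1)$, and let all other inputs be zero. This trajectory has cost one.

It requires $w'(0)=w(0)$ and $|w'(k)-w(k)|=2^{\lceil k/2\rceil}$ for $1\le k<T$. In every case,

$$|w'(k)-w(k)|\le2|x'(k)-x(k)|.$$

Hence there are affine maps $H_k$, with slopes of modulus at most $2$, for which both trajectories are true. On this plant $J^*\le1$, while the rule accepts $(x,u)$, whose cost is at least $4^{t-1}=2^{T-2}$. ∎

## 6 Conclusion

For discrete-time plants with a finite-horizon quadratic cost, a repeating disturbance and known blockwise incremental bounds, one semidefinite program gives the exact approximation factor attainable with dimension-free data. A linear update with two TDE records attains every larger factor. No learner attains a smaller one without exponentially many samples in the number of channels, so identification does not improve this worst-case guarantee. Rules based on one trajectory can fall short of it by a factor exponential in the horizon.

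The exact factor is not determined here for continuous-time or infinite-horizon problems, under hard input constraints, or for unmatched plants without resets. In the last case, Theorem 3 still provides a lower bound.
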